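# Quasi-Global Momentum on Changing Networks: The Thresholds 1, 1/2 and 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-global momentum lets each agent in a network build a momentum buffer from its own consecutive mixed iterates. The known guarantees, including the one for Decentralized Primal Averaging (DPA), require the momentum $\beta_1$ to shrink with the spectral gap. We determine the largest momentum that is safe on every network of a given kind, and find that it is set by how the network changes over time. For positive semidefinite mixing matrices, the exact limit is $1$ on fixed networks. It is $1/2$ when the matrices are i.i.d. or follow a lazy reversible Markov chain. Under arbitrary switching it is $\beta_2/(2+\beta_2)<1/3$, where $\beta_2$ is the buffer's update weight. Below each limit, DPA converges on smooth nonconvex objectives with linear speedup. Above it, DPA can diverge on a scalar quadratic, however small the learning rate. We also find exactly how long a matching must be held to make a given momentum safe.

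## 1 Introduction

In decentralized learning, agents alternate local gradient steps with gossip averaging. The communication graph often changes between iterations, because links fail or because each agent contacts one peer at a time [4, 5]. Decentralized SGD (DSGD) tolerates such changes, since no gossip step increases the disagreement between agents [3].

Quasi-global momentum [2] improves training on heterogeneous data by feeding each agent's total displacement into its buffer. Ghaderyan and Werner [1] combine it with primal averaging to obtain DPA. Both analyses need $\beta_1$ to be at most a small multiple of the spectral gap, while the experiments in [1] use $\beta_1\ge0.9$.

Two observations suggest that a real limit lies behind this mismatch. First, the momentum parameters in [1] are retuned on the better-connected graphs, where $\beta_2$ is lowered. Second, the displacement includes the gossip correction, so an agent keeps moving toward a former neighbor after their link is gone. Whether this overshoot is undone depends on who communicates next.

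We therefore ask: *how much quasi-global momentum can a network tolerate, and how does this depend on the order in which its links appear?*

### 1.1 Contributions

- We find the exact momentum threshold for fixed, i.i.d., reversible Markov, and arbitrarily switching networks. Reversible correlations, however long they last, leave the i.i.d. threshold $1/2$ unchanged. A round-robin schedule lowers it below $1/3$.
- Below the thresholds, we prove linear speedup with no condition linking momentum to the spectral gap. The proof also covers QG-DSGDm [2] and the variant DPA-1G, which was left unanalyzed in [1].
- We give the exact number of iterations for which matchings must be held.
- We show that the graph-specific parameters in [1] lie just inside the fixed-network threshold.

### 1.2 Related work

The closest results are those of Lin et al. [2], who allow random mixing but require $\beta_1/(1-\beta_1)\le\rho/21$ for spectral gap $\rho$, and of [1], which treats a fixed graph. Neither gives a necessary condition. A weaker momentum condition and time-varying networks are listed as separate future directions in [1].

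Gossip with a memory register is studied in [6], and randomized projections with heavy-ball momentum in [7]. Alderman et al. [8] analyze first moments for a smoothed buffer and observe a critical momentum numerically. The gossip analysis in [9] uses momentum on fixed graphs and sets it to zero for random peers. Dvinskikh et al. [10] give a period-two example on which heavy-ball gossip diverges.

Two of our constants have precedents. The bound $1/3$ is the sufficient condition of Alvarez and Attouch for inertial proximal iterations [11], where rotations are the familiar obstruction. Our proof for arbitrary switching is a circle-criterion argument in the spirit of [12], and our counterexample builds a rotation from symmetric matchings. The bound $2(1-\beta_1)$ appears as a leading-order stability condition for scalar momentum SGD [13]. Our i.i.d. proof adapts the online-to-batch argument of schedule-free learning [14].

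For Markov switching, the second-moment operator is standard [15]. We know of no earlier momentum threshold that is uniform over reversible chains, or of the exact holding time.

## 2 Algorithm and setup

A group of $n$ agents minimizes $f=\frac1n\sum_i f_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E F_i(x;\xi_i)$. Local variables are stored as the columns of $d\times n$ matrices. A bar denotes the average over agents.

### 2.1 DPA on a changing network

Let $G_k$ have columns $\nabla F_i(z_i^k;\xi_i^k)$. Starting from $X_0=Y_0=x_0\mathbf 1^\top$ and $U_0=0$, the iteration is

$$
\begin{aligned}
Z_k&=b_kY_k+(1-b_k)X_k,\\
Y_{k+1}&=\bigl(Y_k-\eta(\beta_1U_k+G_k)\bigr)W_k,\\
U_{k+1}&=(1-\beta_2)U_k+\beta_2(Y_k-Y_{k+1})/\eta,\\
X_{k+1}&=\bigl((1-a_k)X_k+a_kY_{k+1}\bigr)W_k'.
\end{aligned}\tag{1}
$$

Here $\beta_1,\beta_2\in(0,1)$. The coefficients $b_k\in[0,1]$ and $a_k\in[a_{\min},1]$ are deterministic, with $a_{\min}>0$.

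**Special cases.** DPA has $W_k'=W_k$. QG-DSGDm has $a_k=1$ and $W_k'=I$. DPA-1G, indexed by its gradient iterations, has $W_k=W$ and $W_k'\in\{I,W\}$. Indeed, each gradient-free iteration merges with the preceding one into a single averaging step with a larger coefficient.

**The gradient-free recursion.** Put

$$\mathcal L_k=I-W_k,\qquad A=\frac1{1-\beta_1},\qquad q=1-\beta_2(1-\beta_1),\qquad \gamma=(A-1)q,$$

and let $P_k=\eta U_k/\beta_2$ and $S_k=Y_k-(A-1)P_k$. When $G_k=0$, each centered row $\theta_k=(s_k,p_k)\in\mathbf 1^\perp\times\mathbf 1^\perp$ of $(S_k,P_k)$ obeys (Appendix A)

$$v_k=s_k+\gamma p_k,\qquad e_k=\mathcal L_kv_k,\qquad s_{k+1}=s_k-Ae_k,\qquad p_{k+1}=qp_k+e_k.\tag{2}$$

**Remark 1.** The vector $t_k=s_k+Ap_k$ satisfies $t_{k+1}=qt_k+(1-q)s_k$ and $v_k=(1-\beta_1)s_k+\beta_1t_{k+1}$. Thus quasi-global momentum is itself primal averaging, applied to the gossip energy $\frac12\langle v,\mathcal L_kv\rangle$ with learning rate $A$. Decreasing $\eta$ does not change this learning rate.

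### 2.2 Assumptions

**Assumption 1 (Objectives).** Each $\nabla f_i$ is $L$-Lipschitz, $\Delta=f(x_0)-\inf f$ is finite, and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

**Assumption 2 (Sampling).** Stochastic gradients are unbiased with variance at most $\sigma^2$. Samples are independent across agents and iterations, and independent of the network.

**Assumption 3 (Mixing).** All $W_k$ and $W_k'$ are doubly stochastic. Each $W_k$ is symmetric, with $\mathcal L_k\preceq\Lambda I$ for some $\Lambda\in(0,2]$. For some integer $B\ge1$, some $\rho\in(0,1]$, and all $k$,

$$\frac1B\sum_{j=k}^{k+B-1}\mathbb E\mathcal L_j\succeq\rho I\quad\text{on }\mathbf 1^\perp .$$

The value $\Lambda=1$ means $W_k\succeq0$. This includes lazy weights and pairwise averaging along a matching.

**Assumption 4 (Network model).** The sequence $(W_k)$ is of one of five kinds.

- *Fixed:* $W_k=W$.
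- *Independent:* the $W_k$ are i.i.d.
- *Reversible:* $W_k=W(\omega_k)\succeq0$, where $(\omega_k)$ is a finite, irreducible, stationary, reversible Markov chain whose kernel has nonnegative eigenvalues. Every lazy reversible chain has such a kernel.
- *Arbitrary:* $(W_k)$ is any deterministic sequence.
- *Held:* $(W_k)$ is deterministic, $W_k^2=W_k$ as for matchings, and time splits into blocks of at least $D$ iterations on which $W_k$ is constant.

We take $B=1$ in the first three models, and $\Lambda=1$ in the reversible and held models. Positive constants $C,c$ depend only on $\beta_1,\beta_2,\Lambda,D,a_{\min}$ and may change between lines.

## 3 Convergence analysis

Table 1 lists the conditions that we prove to be sharp.

**Table 1. Momentum conditions.**

| Model | Condition | Condition when $\Lambda=1$ |
|---|---|---|
| Fixed | $\Lambda<\dfrac{2(1+q)}{2q+\beta_2}$ | $\beta_1<1$ |
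| Independent | $\Lambda<2(1-\beta_1)$ | $\beta_1<1/2$ |
| Reversible | $\beta_1<1/2$ | same |
| Arbitrary | $\Lambda<\dfrac{2(1-q)}{\beta_2+2\gamma}$ | $\beta_1<\dfrac{\beta_2}{2+\beta_2}$ |
| Held | $(1-\beta_2)^{D-1}\dfrac{\beta_1+q}{1-\beta_1}<1$ | same |

We first prove stability of (2) and then treat the gradients as inputs to it. Four models are handled by Lyapunov functions and eigenvalue bounds. The reversible model needs a different argument: reversibility turns the stationary second-moment equation into a symmetric indefinite system, which we show is nonsingular for $\beta_1<1/2$. Proofs are in Appendices B and C.

### 3.1 Convergence below the thresholds

**Proposition 1 (Stability).** Let Assumptions 3–4 and the corresponding condition in Table 1 hold. There are numbers $\phi_j\ge0$ with

$$\tau:=\sum_{j\ge0}(\phi_j+\phi_j^2)<\infty$$

such that (2), started at any time $k\ge1$ from any $\theta_k$, satisfies $\mathbb E\|\theta_{k+j}\|^2\le\phi_j^2\|\theta_k\|^2$, conditionally on the network's history before time $k$. In every model except the reversible one, $\tau\le CB^2/\rho$.

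**Theorem 1 (Guarantee for the local output models).** Let Assumptions 1–4 and the corresponding condition in Table 1 hold. If $\eta\le c/(L\tau)$, then for every $T\ge1$,

$$\frac1{nT}\sum_{k<T}\sum_{i=1}^n\mathbb E\|\nabla f(x_i^k)\|^2\le C\left(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{n}+\eta^2L^2(\tau\sigma^2+\tau^2\zeta^2)\right).\tag{3}$$

The same bound holds with $\bar x_k$ in place of $x_i^k$.

Taking $\eta$ proportional to $\sqrt{n/T}$ gives the rate $O(1/\sqrt{nT})$ for large $T$. For fixed and independent networks, (3) has the same dependence on $\rho$ as the DSGD bound of [3].

### 3.2 Divergence above the thresholds

**Theorem 2 (Sharpness).** Suppose the inequality of one model in Table 1 is strictly reversed. Fix constant coefficients $a_k=a$ and $b_k=b$. There are a network of that model satisfying Assumption 3 and a number $\epsilon_0>0$ with the following property.

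Let $d=1$, $x_0=0$, and $F_i(x;\xi)=\frac L2x^2+\xi x$ with $\xi$ standard normal. Whenever $0<\eta L\le\epsilon_0$, DPA satisfies

$$\limsup_{k\to\infty}\Bigl(\frac1n\sum_i\mathbb E|\nabla f(x_i^k)|^2\Bigr)^{1/k}>1 .$$

In the fixed model, this holds for every connected network on which $\lambda_{\max}(I-W)$ exceeds the threshold.

**Remark 2.** The two-sided gap assumption of [1] permits $\Lambda=2-\rho$. The fixed-network condition then becomes $2\beta_1\beta_2<\rho(2q+\beta_2)$. A restriction in terms of $\rho$ is therefore necessary under that assumption alone. It comes from the negative eigenvalues of $W$ and disappears on replacing $W$ by $(I+W)/2$.

## 4 Numerical examples

We evaluate Table 1 at the graphs and parameters of [1]. No training runs are involved. With the weights used there, $\lambda_{\max}(I-W)$ is $4/3$ on the ring, $(6+\sqrt2)/5$ on the torus, and $3/2$ on the Dyck graph.

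**Table 2. Thresholds on $\Lambda$, and the least safe holding time $D$ for matchings.**

| Graph | $\lambda_{\max}(I-W)$ | $(\beta_1,\beta_2)$ | Fixed | Independent | Arbitrary | $D$ |
|---|---|---|---|---|---|---|
| Ring | 1.333 | (0.90, 0.80) | 1.455 | 0.2 | 0.0092 | 3 |
| Ring | 1.333 | (0.95, 0.85) | 1.416 | 0.1 | 0.0023 | 3 |
| Torus | 1.483 | (0.90, 0.70) | 1.508 | 0.2 | 0.0080 | 4 |
| Dyck | 1.500 | (0.95, 0.65) | 1.522 | 0.1 | 0.0017 | 5 |

**Fixed graphs.** All four choices satisfy the fixed-network condition. Both ring choices would violate it on the other two graphs. Raising $\beta_2$ by $0.05$ lowers the torus and Dyck thresholds to $1.481$ and $1.494$. So on both graphs, the reported $\beta_2$ is the largest stable multiple of $0.05$. This suggests an explanation for the retuning, although Theorem 2 itself concerns small learning rates.

**One peer per iteration.** Let $2^m$ agents cycle through the $m$ coordinate matchings of a hypercube. By (4) and (8) below, a disagreement along one coordinate has multiplier $1-A+Aq^m$ per cycle. With 16 agents, this is below $-1.4$ for all four parameter pairs, so (2) diverges. Holding each matching for the $D$ iterations in Table 2 restores the guarantee (3).

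## 5 Conclusion

With positive semidefinite weights, fixed networks tolerate any quasi-global momentum below $1$, and reversible random networks tolerate any below $1/2$. Schedules with a direction in time can force it below $1/3$. Holding matchings for a number of iterations independent of $n$ removes the restriction.

For changing networks, the thresholds are worst cases over each model, and a particular network may tolerate more. We have not treated equality in Table 1, reversible kernels with negative eigenvalues, or an explicit bound on $\tau$ in the reversible model.

## Appendix A. Change of variables and additional notation

Write $\kappa=\beta_1\beta_2$ and $r=1-\beta_2$. Then $q=r+\kappa$, $A(1-q)=\beta_2$, and $(A-1)(1-q)=\kappa$. For a stacked matrix $X$, put $X^\perp=X-\bar x\mathbf 1^\top$ and $[\![X]\!]=(\frac1n\mathbb E\|X\|_F^2)^{1/2}$.

**Lemma 1.** With $E_k=(S_k+\gamma P_k)\mathcal L_k+\eta G_kW_k$, we have $S_{k+1}=S_k-AE_k$ and $P_{k+1}=qP_k+E_k$.

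*Proof.* Since $Y_k-\eta\beta_1U_k=Y_k-\kappa P_k=S_k+\gamma P_k$, (1) gives $Y_{k+1}=Y_k-\kappa P_k-E_k$. Hence $P_{k+1}=rP_k+Y_k-Y_{k+1}=qP_k+E_k$. Substitute both into $S_{k+1}=Y_{k+1}-(A-1)P_{k+1}$. ∎

On an eigenvector of $\mathcal L_k$ with eigenvalue $\mu$, (2) acts on $(s,p)$ by

$$M_\mu=\begin{pmatrix}1&0\\0&q\end{pmatrix}+\mu\begin{pmatrix}-A\\1\end{pmatrix}\begin{pmatrix}1&\gamma\end{pmatrix}.\tag{4}$$

Its characteristic polynomial $\chi_\mu$ satisfies

$$\chi_\mu(0)=q(1-\mu),\qquad\chi_\mu(1)=\beta_2\mu,\qquad\chi_\mu(-1)=2(1+q)-(2q+\beta_2)\mu.\tag{5}$$

## Appendix B. Proof of Theorem 1

Steps 1 and 2 derive the theorem from Proposition 1. Sections B.3 and B.4 prove the proposition. Write $G_k=H_k+\Xi_k$, where $H_k$ has columns $\nabla f_i(z_i^k)$.

### B.1 Step 1: auxiliary iterate and descent

The average $\bar s_k$ of $S_k$ is the auxiliary iterate used in [1].

**Lemma 2.** Suppose $\eta L\le c$ and $[\![X_k^\perp]\!]^2,[\![Z_k^\perp]\!]^2\le\Gamma$ for all $k$. Then the left side of (3), and its analogue for $\bar x_k$, are at most

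$$C\left(\frac\Delta{\eta T}+\frac{\eta L\sigma^2}n+L^2\Gamma\right).$$

*Proof.* For a vector sequence, let $\|u\|_T^2=\frac1T\sum_{k<T}\mathbb E\|u_k\|^2$. Averaging over agents gives

$$\bar s_{k+1}=\bar s_k-A\eta\bar g_k,\qquad\bar p_{k+1}=q\bar p_k+\eta\bar g_k,\qquad\bar y_{k+1}-\bar y_k=-\kappa\bar p_k-\eta\bar g_k,$$

$$\|\bar x_{k+1}-\bar y_{k+1}\|\le(1-a_{\min})\bigl(\|\bar x_k-\bar y_k\|+\|\bar y_{k+1}-\bar y_k\|\bigr).$$

By Young's convolution inequality, $\|\bar p\|_T$ and $\|\bar x-\bar y\|_T$ are at most $C\eta\|\bar g\|_T$. Since $\bar y-\bar s=(A-1)\bar p$,

$$\|\bar x-\bar s\|_T^2+\|\bar z-\bar s\|_T^2\le C\eta^2\bigl(\|\bar h\|_T^2+\sigma^2/n\bigr).\tag{6}$$

Apply smoothness to the step from $\bar s_k$ to $\bar s_{k+1}$. Use $-2\langle u,w\rangle=\|u-w\|^2-\|u\|^2-\|w\|^2$ and $A\eta L\le1/2$, and sum over $k$:

$$\|\nabla f(\bar s)\|_T^2+\tfrac12\|\bar h\|_T^2\le\frac{2\Delta}{A\eta T}+\frac{A\eta L\sigma^2}n+\|\nabla f(\bar s)-\bar h\|_T^2 .$$

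The last term is at most $L^2(\|\bar z-\bar s\|_T^2+\Gamma)$. By (6), its $\bar h$ part is absorbed on the left when $c$ is small. Thus $\|\nabla f(\bar s)\|_T^2$ and $\|\bar h\|_T^2$ both obey the claimed bound. Finally,

$$\frac1n\sum_i\|\nabla f(x_i)\|_T^2\le2\|\nabla f(\bar s)\|_T^2+2L^2\bigl(\|\bar x-\bar s\|_T^2+\Gamma\bigr),$$

and likewise for $\bar x$. Apply (6) once more. ∎

### B.2 Step 2: consensus error bound

**Lemma 3.** If $\eta L\tau\le c$, then Lemma 2 applies with $\Gamma=C\eta^2(\tau\sigma^2+\tau^2\zeta^2)$.

*Proof.* Since $\tau\ge1$, we have $\eta L\le c$. Let $m_k=\max_{j\le k}[\![Y_j^\perp]\!]$, which is finite for each $k$. Doubly stochastic matrices do not increase disagreement, so induction gives $[\![X_k^\perp]\!],[\![Z_k^\perp]\!]\le m_k$. Assumption 1 then gives $[\![H_k^\perp]\!]\le\zeta+Lm_k$.

By Lemma 1, $(S_k^\perp,P_k^\perp)$ is a sum over $j<k$ of solutions of (2). The $j$th solution starts at time $j+1$ from $\eta(-AG_j^\perp W_j,\;G_j^\perp W_j)$. Apply Proposition 1 to each one.

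For the $H_j$ parts, use the triangle inequality. The $\Xi_j$ parts are orthogonal in $L^2$, because the $\Xi_j$ remain martingale differences conditionally on the whole network sequence. Hence

$$m_k\le C\eta\bigl(\tau(\zeta+Lm_k)+\sqrt\tau\,\sigma\bigr).$$

Absorbing the $m_k$ term proves the lemma, and with it (3). ∎

### B.3 Lyapunov bounds

Outside the reversible model, it suffices to show that, from every starting time and state,

$$\sup_{j\ge k}\mathbb E\|\theta_j\|^2\le C\|\theta_k\|^2,\qquad\sum_{j\ge k}\mathbb E\|\theta_j\|^2\le\frac{CB^2}\rho\|\theta_k\|^2.\tag{7}$$

Indeed, applying the first bound at intermediate times and then the second gives $(j+1)\mathbb E\|\theta_{k+j}\|^2\le CB^2\rho^{-1}\|\theta_k\|^2$. The second moment therefore halves every $j_0\le CB^2/\rho$ steps, and we can take $\phi_j^2=C2^{-\lfloor j/j_0\rfloor}$.

Below, a subscript $+$ denotes the next iterate. We use $\|e\|^2\le\Lambda\langle v,e\rangle$ and the identity

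$$A^{-1}\bigl(\|s_+\|^2-\|s\|^2\bigr)=-2\langle v,e\rangle+A\|e\|^2+2\gamma\langle p,e\rangle .$$

**Independent networks.** Let $\langle u,w\rangle_*=\langle u,(\mathbb E\mathcal L_k)w\rangle$. The vector $t=s+Ap$ satisfies $t=v+(\beta_2+q)p$ and $t_+=v+qp$. Therefore

$$\|t_+\|_*^2-\|t\|_*^2=-2\beta_2\langle p,v\rangle_*-\beta_2(\beta_2+2q)\|p\|_*^2 .$$

For $\Psi=A^{-1}\|s\|^2+(\gamma/\beta_2)\|t\|_*^2$, the cross terms cancel in conditional expectation:

$$\mathbb E\Psi_+-\Psi\le-(2-A\Lambda)\|v\|_*^2-\gamma(\beta_2+2q)\|p\|_*^2\le-c\rho\|\theta\|^2 .$$

This gives the second bound in (7) and bounds $\mathbb E\|s_j\|^2$. By Remark 1, $t_j$ is a convex combination of $t_k,s_k,\dots,s_{j-1}$, so the first bound follows.

**Fixed networks.** Treat each eigenvalue $\mu\in[\rho,\Lambda]$ separately. If $\mu\le1/A$, use the preceding argument with $\Lambda$ replaced by $1/A$. For $\mu\in[1/A,\Lambda]$, (5) gives $|\chi_\mu(0)|<1$ and $\chi_\mu(\pm1)>0$. Both roots then lie in the open unit disc. Compactness gives $\|M_\mu^j\|\le C(1-c)^j$ on this interval, and (7) follows.

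**Arbitrary networks.** For $\Phi=A^{-1}\|s\|^2+\gamma\|p\|^2$, completing the square gives

$$\Phi_+-\Phi=-2\langle v,e\rangle+\frac{\beta_2+2\gamma}{1-q}\|e\|^2-\gamma(1-q^2)\Bigl\|p-\frac e{1-q}\Bigr\|^2 .$$

Put $d_j=\|p_j\|^2+\langle v_j,\mathcal L_jv_j\rangle$. The condition in Table 1 yields $\Phi_{j+1}\le\Phi_j-cd_j$. This proves the first bound in (7), and also $\sum_{j\ge k}d_j\le C\|\theta_k\|^2$.

For $l\le j<l+B$, we have $v_j-s_l=\gamma p_j-A\sum_{i=l}^{j-1}e_i$. Thus $\|v_j-s_l\|^2\le CB\sum_{i=l}^{l+B-1}d_i$. By Assumption 3,

$$B\rho\|s_l\|^2\le\sum_{j=l}^{l+B-1}\langle s_l,\mathcal L_js_l\rangle\le\sum_{j=l}^{l+B-1}\bigl(2d_j+4\|v_j-s_l\|^2\bigr)\le CB^2\sum_{j=l}^{l+B-1}d_j .$$

Summing over $l\ge k$ proves the second bound in (7).

**Held networks.** Within a block, $\mathcal L$ is an orthogonal projection. Its kernel evolves by $M_0=\operatorname{diag}(1,q)$ and its range by

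$$M_1=\begin{pmatrix}1-A\\1\end{pmatrix}\begin{pmatrix}1&Aq\end{pmatrix},\qquad M_1^j=r^{j-1}M_1 .\tag{8}$$

In the norm $\sqrt\Phi$, the operator norm of $M_1$ is

$$\sqrt{(A-1)^2/A+\gamma}\;\sqrt{A+A^2q^2/\gamma}=A-1+Aq=A(\beta_1+q).$$

The condition in Table 1 therefore makes $M_1^j$ a strict contraction, uniformly in $j\ge D$. A complete block starting from $(s,p)$ decreases $\Phi$ by at least $c(\|\mathcal Ls\|^2+\|p\|^2)$.

The formulas for $M_0^j$ and $M_1^j$ also show that, inside any block, the state grows by at most a factor $C$ and $\sum d_j\le C(\|\mathcal Ls\|^2+\|p\|^2)$. An incomplete first block thus costs only a constant factor. We again obtain the first bound in (7) and $\sum_{j\ge k}d_j\le C\|\theta_k\|^2$. The window estimate above finishes the proof. ∎

### B.4 Reversible networks

**The second-moment operator.** Use the coordinates $y=s+(A-1)p$ and $t=y+p$. Then (2) reads

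$$\begin{pmatrix}y_+\\t_+\end{pmatrix}=\begin{pmatrix}W_k&0\\0&I\end{pmatrix}M\begin{pmatrix}y\\t\end{pmatrix},\qquad M=\begin{pmatrix}1+\kappa&-\kappa\\\beta_2&r\end{pmatrix}.$$

Let $\pi$ be the stationary law and $K$ the kernel. Let $\mathcal H$ be the space of functions from states to matrices on $\mathbf 1^\perp$, with inner product $\sum_\omega\pi(\omega)\operatorname{tr}(\mathsf a(\omega)^\top\mathsf b(\omega))$. On $\mathcal H$, the operator $K$ is self-adjoint and $0\preceq K\preceq I$. Let $W_{\rm L}$ and $W_{\rm R}$ denote left and right multiplication by $W(\omega)$. They are commuting positive semidefinite contractions.

Let $\Sigma_k(\omega)$ be the second-moment matrix of $(y_k,t_k)$ on the event $\{\omega_{k-1}=\omega\}$, divided by $\pi(\omega)$. List its blocks in the order $yy,yt,ty,tt$. The Markov property and reversibility give $\Sigma_{k+1}=\mathcal T\Sigma_k$, where

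$$\mathcal T=\mathcal W\,(M\otimes M\otimes K),\qquad\mathcal W=\operatorname{diag}(W_{\rm L}W_{\rm R},\,W_{\rm L},\,W_{\rm R},\,I).$$

Proposition 1 follows if $\mathcal T$, restricted to symmetric $\Sigma$, has spectral radius below $1$.

We will use the fact that

$$K\mathsf a=\mathsf a\ \text{ and }\ W_{\rm L}W_{\rm R}\mathsf a=\mathsf a\quad\Longrightarrow\quad\mathsf a=0.\tag{9}$$

Indeed, $\mathsf a$ is constant by irreducibility. The second equation forces $W(\omega)\mathsf a=\mathsf a$ for every $\omega$. Hence $(\mathbb E\mathcal L_k)\mathsf a=0$, and Assumption 3 gives $\mathsf a=0$.

**Continuation in $\beta_1$.** Fix $\beta_2$. At $\beta_1=0$, $\mathcal T$ is block triangular with diagonal blocks $W_{\rm L}W_{\rm R}K$, $rW_{\rm L}K$, $rW_{\rm R}K$, and $r^2K$. The first is a product of two positive semidefinite contractions, which have no common fixed vector by (9). Thus all four blocks have norm below $1$.

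A linear map that preserves a closed, convex, pointed cone with nonempty interior has its spectral radius as an eigenvalue [16]. This applies to $\mathcal T$ and the cone of positive semidefinite $\Sigma$. The spectral radius is continuous in $\beta_1$. So it suffices to prove that $1$ is not an eigenvalue of $\mathcal T$ for any $\beta_1\in(0,1/2)$.

**An indefinite form.** With $J=\operatorname{diag}(1,-\beta_1)$, the matrix

$$JM=\begin{pmatrix}1+\kappa&-\kappa\\-\kappa&-\beta_1r\end{pmatrix}$$

is symmetric. On $\mathcal R=\operatorname{range}\mathcal W$, define the symmetric form

$$\mathcal Q(\Sigma',\Sigma)=\bigl\langle\Sigma',\bigl[(J\otimes J)\mathcal W^\dagger-JM\otimes JM\otimes K\bigr]\Sigma\bigr\rangle,$$

where $\dagger$ denotes the pseudoinverse. The operator $J\otimes J$ preserves $\mathcal R$. Hence $\mathcal T\Sigma=\Sigma$ implies $\Sigma\in\mathcal R$ and $\mathcal Q(\Sigma',\Sigma)=0$ for all $\Sigma'\in\mathcal R$.

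Split $\mathcal R=\mathcal R_+\oplus\mathcal R_-$, where

$$
\begin{aligned}
\mathcal R_+&=\{(\mathsf a,\mathsf a,\mathsf a,\mathsf a+\mathsf c):\mathsf a\in\operatorname{range}W_{\rm L}W_{\rm R},\ \mathsf c\in\mathcal H\},\\
\mathcal R_-&=\{(0,\mathsf b,\mathsf b',0):\mathsf b\in\operatorname{range}W_{\rm L},\ \mathsf b'\in\operatorname{range}W_{\rm R}\}.
\end{aligned}
$$

*The form is negative definite on $\mathcal R_-$.* Each pseudoinverse is at least $I$ on its range, and $\|K\|\le1$. Therefore

$$\mathcal Q\le\bigl(-\beta_1+\beta_1r(1+\kappa)+\kappa^2\bigr)\bigl(\|\mathsf b\|^2+\|\mathsf b'\|^2\bigr)=-\beta_1(1-q)\bigl(\|\mathsf b\|^2+\|\mathsf b'\|^2\bigr).$$

*The form is positive definite on $\mathcal R_+$.* Write $\mathcal W^\dagger=(\mathcal W^\dagger-I)+I$. On the range of $W_{\rm L}W_{\rm R}$, both $W_{\rm L}^\dagger$ and $W_{\rm R}^\dagger$ lie between $I$ and $(W_{\rm L}W_{\rm R})^\dagger$. The term containing $\mathcal W^\dagger-I$ thus contributes at least

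$$(1-2\beta_1)\bigl\langle\mathsf a,\bigl((W_{\rm L}W_{\rm R})^\dagger-I\bigr)\mathsf a\bigr\rangle\ge0 .$$

For the remaining terms, let $u=(1,1)^\top$ and $w=(0,1)^\top$, so that $\Sigma=u\otimes u\otimes\mathsf a+w\otimes w\otimes\mathsf c$. We have

$$Mu=u,\qquad u^\top Ju=1-\beta_1,\qquad u^\top Jw=w^\top Jw=-\beta_1,\qquad w^\top JMw=-\beta_1r.$$

With $\mathcal E(\mathsf a,\mathsf c)=\langle\mathsf a,(I-K)\mathsf c\rangle$, these terms equal

$$
\begin{aligned}
&(1-\beta_1)^2\mathcal E(\mathsf a,\mathsf a)+2\beta_1^2\mathcal E(\mathsf a,\mathsf c)+\beta_1^2\langle\mathsf c,(I-r^2K)\mathsf c\rangle\\
&\qquad=(1-2\beta_1)\mathcal E(\mathsf a,\mathsf a)+\beta_1^2\mathcal E(\mathsf a+\mathsf c,\mathsf a+\mathsf c)+\beta_1^2(1-r^2)\langle\mathsf c,K\mathsf c\rangle .
\end{aligned}
$$

Every term is nonnegative. If $\mathcal Q$ vanishes, then $\mathsf a=0$ by (9). Then $\mathcal E(\mathsf c,\mathsf c)=\langle\mathsf c,K\mathsf c\rangle=0$, so $\mathsf c=0$.

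Finally, let $\Sigma=\Sigma_++\Sigma_-$, with $\Sigma_\pm\in\mathcal R_\pm$, be fixed by $\mathcal T$. Then

$$0=\mathcal Q(\Sigma_+-\Sigma_-,\Sigma)=\mathcal Q(\Sigma_+,\Sigma_+)-\mathcal Q(\Sigma_-,\Sigma_-),$$

which forces $\Sigma=0$. This completes the proofs of Proposition 1 and Theorem 1. ∎

## Appendix C. Proof of Theorem 2

### C.1 Growth without curvature

First set $L=0$, so that the rows $G_k$ are independent standard Gaussian vectors. Their contributions to $\theta_k$ are orthogonal in $L^2$. To show that $\mathbb E\|\theta_k\|^2$ grows exponentially, it therefore suffices to follow (2) from

$$\theta_1=\eta(-AW_0g,\;W_0g),\qquad g\text{ standard Gaussian on }\mathbf 1^\perp.$$

**Fixed networks.** Let $\mu$ be an eigenvalue of $\mathcal L$ above the threshold. Two agents joined with weight $\Lambda/2$ give $\mu=\Lambda$. By (5), $M_\mu$ has an eigenvalue below $-1$. The threshold exceeds $1$, so $W$ does not annihilate this mode. By (4), $(-A,1)^\top$ is not an eigenvector of $M_\mu$, since it is not one of $M_0$. It therefore has a component along the unstable eigenvector.

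**Independent and reversible networks.** Take two agents. At each iteration, their link is present with weight $\Lambda/2$, independently with probability $\delta$. Otherwise $W_k=I$. For $\Lambda=1$, this network also belongs to the reversible model.

Here $s$ and $p$ are scalars. Since $(1-A\Lambda)^2>1$, Young's inequality gives

$$\mathbb Es_+^2\ge(1+2c\delta)s^2-C\delta p^2,\qquad\mathbb Ep_+^2\le q^2p^2+C\delta(s^2+p^2).$$

For small $\delta$, the function $V=s^2-\sqrt\delta\,p^2$ thus satisfies $\mathbb EV_+\ge(1+c\delta)V$. We have $\mathbb EV(\theta_1)>0$ because $A>1$ and $W_0=I$ with positive probability. Hence $\mathbb Es_k^2$ grows exponentially.

**Arbitrary and held networks.** Take $D=1$ in the arbitrary model and $\Lambda=1$ in the held model. Index the agents by $\mathbb Z_n$, and let $R_l$ be the permutation $i\mapsto l-i$. During the $l$th block of $D$ iterations, use the round-robin matching

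$$W=(1-\Lambda/2)I+(\Lambda/2)R_l .$$

Assumption 3 holds with $B=nD$ and $\rho=\Lambda/2$.

Let $\delta=\pi/n$ with $n\ge3$. The vectors $\cos((2i-l)\delta)$ and $\sin((2i-l)\delta)$ are eigenvectors of $\mathcal L$ with eigenvalues $0$ and $\Lambda$. They span the same plane in $\mathbf 1^\perp$ for every $l$, and the basis rotates by $\delta$ between blocks.

Let $\alpha,\alpha'\in\mathbb R^2$ be the $(s,p)$ coefficients along these two vectors at the end of a block. With $N=M_\Lambda^D$, the next block gives

$$\alpha_+=M_0^D(\alpha\cos\delta+\alpha'\sin\delta),\qquad\alpha_+'=N(-\alpha\sin\delta+\alpha'\cos\delta).$$

By (5) and (8), $1$ is not an eigenvalue of $N$. So at $\delta=0$ this map has the simple eigenvalue $1$, with $\alpha=(1,0)^\top$ and $\alpha'=0$. Continue it analytically to an eigenvalue $z(\delta)$, normalizing the first entry of $\alpha$ to $1$. The second equation gives

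$$\alpha'=-\delta(I-N)^{-1}N(1,0)^\top+O(\delta^2).$$

The first entry of the first equation then gives

$$z(\delta)=1+\delta^2\Bigl(\tfrac12-\bigl[(I-N)^{-1}\bigr]_{11}\Bigr)+O(\delta^3).$$

By (4), (5), and (8),

$$\bigl[(I-N)^{-1}\bigr]_{11}=\begin{cases}\dfrac{1-q-\gamma\Lambda}{\beta_2\Lambda},&D=1,\\[2ex]1-\dfrac{(A-1)r^{D-1}}{1-r^D},&\Lambda=1.\end{cases}$$

The first value is below $1/2$ exactly when $\Lambda(\beta_2+2\gamma)>2(1-q)$. The second is below $1/2$ exactly when $r^{D-1}(2A-2+r)>1$, and $2A-2+r=A(\beta_1+q)$. These are the reversed conditions of Table 1. Hence $z(\delta)>1$ for large $n$.

It remains to check that the noise excites this eigenvalue. The cosine component of $g$ is independent of the sine component, and it contributes a nonzero multiple of $M_0^{D-1}(-A,1)^\top$ to $\alpha$. As $\delta\to0$, the left eigenvector tends to the functional reading the first entry of $\alpha$. Its value on this contribution is therefore nonzero for large $n$.

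### C.2 Small curvature and the output models

Now let $\epsilon=\eta L$. Each network above is periodic or i.i.d. The second moments of $(X_k,Y_k,P_k)/\eta$ therefore obey an affine recursion whose coefficients are periodic in $k$ and polynomial in $\epsilon$. Consequently

$$\psi_\epsilon(z)=\eta^{-2}\sum_k\mathbb E\|\theta_k\|^2z^k$$

is a ratio of polynomials in $(z,\epsilon)$ whose denominator equals $1$ at $z=0$.

By Section C.1, $\psi_0$ has a pole in the open unit disc. Choose a circle $|z|=\varrho<1$ that encloses this pole and avoids the zeros of the denominator at $\epsilon=0$. On this circle, $\psi_\epsilon$ is uniformly bounded for small $\epsilon$.

Suppose $\psi_\epsilon$ had no pole inside the circle along a sequence $\epsilon\to0$. Cauchy's estimates would make its Taylor coefficients $O(\varrho^{-k})$, uniformly along that sequence. The same bound would pass to $\psi_0$, a contradiction. Thus $\limsup_k(\mathbb E\|\theta_k\|^2)^{1/k}>1$ for all small $\epsilon$.

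Since $P_{k+1}=rP_k+Y_k-Y_{k+1}$ with $r<1$, the same holds for $\mathbb E\|Y_k\|^2$. Finally, (1) gives

$$aY_{k+1}W_k=X_{k+1}-(1-a)X_kW_k .$$

The row $Y_{k+1}$ lies in the range of $W_k$, and only finitely many matrices $W_k$ occur. Hence $\|Y_{k+1}\|$ is at most a fixed multiple of $\|X_{k+1}\|+\|X_k\|$. The growth passes to $X_k$, and $\nabla f(x)=Lx$ completes the proof. ∎
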